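# Minimax-Optimal Waiting Policies for Distributed Stochastic Gradient Descent with Stragglers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A master runs stochastic gradient descent (SGD) with a fixed step size on $n$ workers, and must decide in every iteration how long to wait for stragglers. Kas Hanna et al. optimized an upper bound on the error to obtain times for switching from the fastest $k$ to the fastest $k+1$ workers. We optimize the worst-case error itself. For smooth strongly convex losses and any prescribed number of iterations, we determine exactly the minimax error at a given expected runtime. The minimum is over all waiting policies, including those that inspect the gradients as they arrive. When the response times have a nonincreasing hazard rate, the optimal policy is an explicit threshold rule. For exponential response times, it gives new switching times and removes the condition number from the noise term of the guarantee. For other distributions, its error can be smaller by a factor $\Omega(n)$ than that of any choice of switching times. If the master may also decide when to terminate, we determine the minimax error of fastest-$k$ SGD within a factor of $8$.

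## I. Introduction

A master wants to fit a model to a large data set with the help of $n$ workers, each of which stores $s$ data vectors. Let $f_i$ be the average loss on the data of worker $i$. The goal is to minimize $F=\frac1n\sum_i f_i$. In iteration $j$, the master broadcasts the model $\mathbf w_j$, collects partial gradients from a set $R_j$ of workers, and computes

$$\mathbf w_{j+1}=\mathbf w_j-\frac{\eta}{|R_j|}\sum_{i\in R_j}\nabla f_i(\mathbf w_j),\tag{1}$$

where $\eta$ is a fixed step size.

Collecting every response exposes the master to the slowest workers, called stragglers. In *fastest-$k$ SGD*, the set $R_j$ consists of the first $k$ workers to respond. A small $k$ gives short but noisy iterations, and a large $k$ gives accurate but long ones. Kas Hanna et al. [1] proposed raising $k$ during the run. Their main theorem gives switching times that optimize an upper bound on the error as a function of the wall-clock time.

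As they point out, this bound may be loose, so the best achievable error and the policy that achieves it remain undetermined. Moreover, the master has options beyond a list of switching times. It can react to the gradients it receives, and it can end an iteration early when responses are slow to come. We study the error-runtime trade-off over all such policies.

### A. Related work

*1) Distributed SGD:* Fastest-$k$ SGD with a fixed $k$ is studied in [4], [5]. The closest works to ours are [1], its extended version [2], and [3], which also adapts the computation load. All three optimize the bound in Proposition 1 below. Other rules for varying $k$, based on error bounds or on estimated progress, appear in [6], [7]. Waiting for a fixed time is proposed in [8]. Time complexities that are optimal up to constant or logarithmic factors, for methods with tuned step sizes, are obtained in [9], [10]. These works do not determine the exact trade-off for (1).

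*2) Single-node SGD:* The exact worst case of gradient descent was first studied in [12]. For strongly convex losses, the rate and the one-dimensional functions attaining it were identified in [13], and the rate was proved in [14]. This rate is the coefficient $\tau_i$ in (3).

Grimmer and Shen [15] found the exact worst case of SGD on smooth convex losses; see [16], [17] for extensions. We borrow two ideas from [15]: tracking Moreau envelopes of the loss, and giving each iteration its own component in the hard instance. The upper bound in Lemma 1 is a strongly convex counterpart of theirs. Their hard instance is tuned to noise levels known in advance, whereas here the master controls the noise adaptively. We therefore need one finite-sum instance that is worst for all sets $R_j$ at once. We build it from smoothed support functions, which also serve as hard instances in [18].

Batch size schedules have been optimized under scaling-law models, e.g., in [19]. Termination at a random iteration is used in [20], and the exponential weights in Theorem 2 are those of [21]. Our threshold rule is an instance of the monotone case of optimal stopping [22].

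### B. Our contributions

We replace the bound-optimal policy of [1] by a minimax-optimal one (Theorem 1). The result is exact for every number of workers, every prescribed number of iterations, and every step size up to the inverse smoothness constant. It shows that gradient information cannot improve the waiting decisions in the worst case, although arrival times can.

For exponential response times and many workers, the guarantee improves on that of [1] by a factor of about $16\kappa/\pi^2$ when the condition number $\kappa$ is large (Example 1). For a mixture of two exponentials, the true worst-case error improves on that of every fastest-$k$ policy by a factor $\Omega(n)$ (Example 2). We also treat fastest-$k$ policies with arbitrary termination rules, whose minimax error is independent of $\kappa$ up to a factor of $8$ (Theorem 2).

## II. Preliminaries

Fix $n\ge2$, $0<c\le L$ and $\sigma,\Delta>0$. An *instance* consists of differentiable losses $f_1,\dots,f_n$ on $\mathbb R^d$, for any $d$, and a starting point $\mathbf w_0$, such that:

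1. $F$ is $c$-strongly convex and $L$-smooth, with minimizer $\mathbf w^\star$ and minimum $F^\star$;
2. $\frac1n\sum_i\|\nabla f_i(\mathbf w)-\nabla F(\mathbf w)\|^2\le\sigma^2/s$ for all $\mathbf w$;
3. $F(\mathbf w_0)-F^\star\le\Delta$.

This is the bounded-variance case of the assumptions in [1]. Remark 1 covers variance that grows with the gradient. We take $0<\eta\le1/L$ with $\eta c<1$, and write

$$\rho=1-\eta c,\quad \kappa=\frac Lc,\quad \omega=1-\frac1\kappa,\quad \alpha^2=\frac{n\sigma^2}{(n-1)s},\quad v_k=\alpha^2\Big(\frac1k-\frac1n\Big).$$

The average gradient of a uniformly random set of $k$ workers is unbiased, with variance at most $v_k\le\sigma^2/(ks)$.

The response times $X_1,\dots,X_n>0$ are *iid* across workers and iterations, with a continuous distribution and a finite mean. Let $X_{(k)}$ be the $k$th order statistic, $\mu_k=\mathbb E X_{(k)}$, and $\gamma_k=k(k+1)(\mu_{k+1}-\mu_k)$. The order in which the workers respond is uniform and independent of the order statistics.

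A *waiting rule* ends an iteration at a stopping time $D\in[X_{(1)},X_{(n)}]$, and the master averages the $K$ responses received by then. We consider two classes of policies.

- A *general policy* may base $D$ on all arrival times, worker identities and gradients observed so far. It may use private randomness, and may even know the instance.
- A *fastest-$k$ policy* uses the same information, but commits to $D=X_{(k_j)}$ when iteration $j$ starts. Both adaptive policies of [1] are in this class.

A rule is *blind* if it uses only fresh randomness and the arrival times of the current iteration. The *runtime* of a policy is its expected total duration. Its *error* is $\mathbb E[F(\mathbf w_J)-F^\star]$, where $\mathbf w_J$ is the final model. Both are taken in the worst case over instances. A *schedule* is a finite sequence $\mathbf k=(k_0,\dots,k_{J-1})$, and its runtime is $T(\mathbf k)=\sum_j\mu_{k_j}$.

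**Proposition 1** (Error bound for a schedule [5], [11])**.** *The error of a schedule $\mathbf k$ is at most*

$$\rho^J\Delta+\frac{\eta^2L\sigma^2}{2s}\sum_{j=0}^{J-1}\frac{\rho^{J-1-j}}{k_j}.\tag{2}$$

Theorem 1 of [1] switches from $k$ to $k+1$ when doing so makes (2) decrease faster in time. With (2) substituted for the error, its formula becomes $t_k-t_{k-1}=\mu_k\ln(\gamma_k/\gamma_{k-1})/(-\ln\rho)$ for $k\ge2$.

## III. Theoretical Analysis

We state our results here and prove them in Section V. We first replace (2) by an exact expression. Define

$$\tau_i=\frac c2\cdot\frac{\rho^{2i}}{1-\omega\rho^{2i}},\qquad \Phi(\mathbf k)=\rho^{2J}\Delta+\eta^2\sum_{j=0}^{J-1}\tau_{J-1-j}\,v_{k_j}.\tag{3}$$

**Lemma 1** (Exact error vs. iterations)**.** *Fix $J\ge1$.*

*(a) If every iteration uses a prescribed blind rule, the error is at most $\mathbb E\,\Phi(K_0,\dots,K_{J-1})$.*

*(b) There is an instance on which $F(\mathbf w_J)-F^\star=\Phi(|R_0|,\dots,|R_{J-1}|)$ for every sequence of nonempty sets $R_0,\dots,R_{J-1}$.*

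Since $\tau_i\le\frac L2\rho^{2i}$, each term of (3) is at most the corresponding term of (2). The transient decays twice as fast. For a fixed $k$ and $\eta\to0$, the error floor is asymptotic to $\eta v_k\ln(\kappa)/(4\omega)$, whereas (2) gives $\eta\kappa\sigma^2/(2ks)$.

Part (b) is what allows us to optimize over policies. On that instance, the error depends only on how many responses were used, regardless of how they were selected. For either class of policies, let $\mathcal E_J(t)$ be the infimum of the error over policies with $J$ iterations and runtime at most $t$.

**Theorem 1** (Minimax-optimal policy)**.** *For $p\ge0$, let*

$$\varphi_i(p)=\inf_D\ \mathbb E\big[\eta^2\tau_iv_K+pD\big],\tag{4}$$

*where $D$ ranges over the blind rules of the class under consideration.*

*(a) For both classes, all $J\ge1$ and all $t>J\mu_1$,*

$$\mathcal E_J(t)=\rho^{2J}\Delta+\sup_{p\ge0}\Big\{\sum_{i=0}^{J-1}\varphi_i(p)-pt\Big\}.\tag{5}$$

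*Suppose that $p>0$ and that $D_i$ attains (4) for each $i<J$. Then using $D_{J-1-j}$ in iteration $j$ attains $\mathcal E_J(t)$ for $t=\sum_i\mathbb ED_i$.*

*(b) For fastest-$k$ policies, (4) is attained by any $k$ minimizing $\eta^2\tau_iv_k+p\mu_k$. If $\gamma_k$ is nondecreasing, an optimal policy waits for more than $k$ workers in exactly the last*

$$N_k=\min\left\{J,\ \left\lceil\frac{1}{-2\ln\rho}\,\ln\Big(\omega+\frac{c\eta^2\alpha^2}{2p\gamma_k}\Big)\right\rceil_+\right\}\tag{6}$$

*iterations, where $x_+=\max\{x,0\}$. The expected switching times are*

$$t_k=t_{k-1}+\mu_k(N_{k-1}-N_k),\qquad t_0=0,\quad N_0=J.$$

*(c) For general policies, suppose that the response times have a hazard rate $h$ that is nonincreasing on their support. Let $N(x)$ be the number of responses received $x$ time units into the iteration. Then (4) is attained by stopping at the first $x\ge X_{(1)}$ such that*

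$$p\,N(x)\big(N(x)+1\big)\ \ge\ \eta^2\alpha^2\tau_i\,\big(n-N(x)\big)\,h(x).\tag{7}$$

When $L=c$, the intermediate stages in (6) are half as long as those of [1], up to rounding. When $L>c$, they are shorter still, so that large values of $k$ are saved for the last iterations. Part (c) covers the shifted exponential and Pareto distributions, Weibull distributions with shape at most one, and mixtures of exponentials.

Theorem 1 fixes the number of iterations in advance. We now let the master terminate whenever it likes. Let $\Phi^\circ$ denote (3) evaluated at $L=c$, that is, with $\tau_i=\frac c2\rho^{2i}$. Define

$$e^\star(t)=\inf\big\{\mathbb E\,\Phi^\circ(\mathbf k):\ \mathbf k\text{ is a random schedule of any length},\ \mathbb E\,T(\mathbf k)\le t\big\}.$$

This quantity does not depend on $L$.

**Theorem 2** (Arbitrary termination)**.** *Let $t>0$.*

*(a) Every fastest-$k$ policy with runtime at most $t$, under any termination rule, has error at least $e^\star(t)$.*

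*(b) There is a fastest-$k$ policy with runtime at most $t$ and error at most*

$$\min\{\kappa,\ 4(1+\eta L)\}\,e^\star(t)\le8\,e^\star(t).$$

*It draws one of two schedules that are optimal for $L=c$, and cuts it at a random iteration.*

These results concern the expected runtime. The next statement relates them to a deadline.

**Corollary 1** (Hard deadlines)**.** *Suppose that $V=\max_k\mathbb E[X_{(k)}^2]/\mu_k$ is finite. A schedule with $T(\mathbf k)\le t$ finishes by time $t+\sqrt{Vt/\delta}$ with probability at least $1-\delta$. Conversely, for $t>V$, the model held by any fastest-$k$ policy at wall-clock time $t-\sqrt{Vt}$ has error at least $e^\star(t)$.*

**Example 1** (Exponential response times)**.** Let $X_i\sim\exp(1)$. The hazard rate is constant, so (7) is a fastest-$k$ rule and (6) is optimal among general policies. Put

$$\Gamma=\eta c\sum_{i\ge0}\frac{\rho^i}{\sqrt{1-\omega\rho^{2i}}},\qquad Y=\frac{\Gamma^2\sigma^2}{2cs(n-1)t}.$$

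Then $1\le\Gamma\le\pi/2$ for all $\kappa$ and $\eta$, and $\Gamma\to\pi/2$ as $\kappa\to\infty$. For every $J<nt$,

$$Y\Big(1-\frac Y\Delta-\eta\sqrt{cL}\,t\Big)\ \le\ \mathcal E_J(t)\ \le\ \rho^{2J}\Delta+\frac{(n+1)t}{nt-J}\,Y.\tag{8}$$

In contrast, for every schedule with runtime at most $t$, the bound (2) is at least

$$\Big(\frac1\Delta+\frac1{Y_0}\Big)^{-1},\qquad Y_0=\frac{\kappa(1+\sqrt\rho)^2\sigma^2}{2csnt}.\tag{9}$$

In the many-worker limit $nt\to\infty$, $t\to0$, (8) gives $\min_J\mathcal E_J(t)\sim Y$, as one sees by taking $J=\lceil\sqrt{nt}\,\rceil$. The guarantee optimized in [1] is then larger by a factor of at least $\kappa(1+\sqrt\rho)^2/\Gamma^2$. This factor is asymptotic to $16\kappa/\pi^2$ as $\kappa\to\infty$.

Example 1 compares guarantees. The next example compares true worst-case errors.

**Example 2** (Severe stragglers)**.** Let each response time be exponential with mean $1$ or $2^n$, with probability $1/2$ each. Take $J=\lceil\ln n/(-2\ln\rho)\rceil$ and $t=3J$, and let $n\to\infty$ with the other parameters fixed. For general policies, $\mathcal E_J(t)=O(1/n)$. However, $e^\star(t)=\Omega(1)$. By Theorem 2, every fastest-$k$ policy is therefore worse by a factor $\Omega(n)$, whatever its switching times and termination rule.

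**Remark 1.** The analyses in [5], [11] also allow an extra variance term $M\|\nabla F\|^2$ in the gradient estimate, provided that $\eta L(1+M)\le1$. In that case Lemma 1(a) holds with $\rho^2$ replaced by $\rho$ throughout (3). The resulting bound is still termwise at most (2), but we do not claim that it is exact.

The analysis has three limitations. First, the hard instance has high dimension and nonconvex local losses. The assumptions allow this, but a narrower class of losses may admit smaller errors. Second, with arbitrary termination we treat only fastest-$k$ policies, and the constant is not determined unless $\kappa=1$. Third, the optimal policy depends on the time budget.

## IV. Minimax-Optimal Waiting Algorithm

Rule (7) compares the cost of waiting with the rate at which waiting reduces the final error. Algorithm 1 implements it, with all constant factors absorbed into one parameter $\nu=c\eta^2\alpha^2/(2p)$.

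> **Algorithm 1: Minimax-optimal waiting**
>
> **Input:** $\mathbf w_0$, $\eta$, $c$, $L$, hazard rate $h$, number of iterations $J$, parameter $\nu$.
>
> For $j=0,\dots,J-1$:
> 1. Set $b\leftarrow\nu/(\rho^{-2(J-1-j)}-\omega)$.
> 2. Broadcast $\mathbf w_j$ and wait for the first response.
> 3. With $k$ responses at elapsed time $x$, keep waiting while $k(k+1)<b\,(n-k)\,h(x)$.
> 4. Update the model by (1).
>
> **Output:** $\mathbf w_J$.

The runtime is nondecreasing in $\nu$, so $\nu$ can be matched to the budget by bisection. If the runtime jumps over $t$, the master flips a coin between the two limiting policies, whose rules are minimizers of (4) by (12) below.

For given $J$ and $t$, the algorithm does not need $\sigma^2$, $\Delta$ or $F^\star$. The ratio $\Delta/\sigma^2$ is used only to choose $J$, by comparing the finitely many values $\mathcal E_J(t)$ with $J\le t/\mu_1$.

## V. Proofs

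### A. Proof of Lemma 1(a) and Remark 1

Let $F_\lambda(\mathbf w)=\min_{\mathbf z}\{F(\mathbf z)+\|\mathbf w-\mathbf z\|^2/(2\lambda)\}$ be the Moreau envelope of $F$, with $F_0=F$. Taking the envelope adds $\frac\lambda2\|\cdot\|^2$ to the convex conjugate. Hence $F_\lambda$ is $L/(1+L\lambda)$-smooth and $c/(1+c\lambda)$-strongly convex, and $(F_\lambda)_\delta=F_{\lambda+\delta}$.

*Step 1: one gradient step.* We show that

$$F_\lambda\big(\mathbf w-\eta\nabla F(\mathbf w)\big)\le F_{\lambda'}(\mathbf w),\qquad\text{where }1+c\lambda'=\frac{1+c\lambda}{\rho^2}.\tag{10}$$

Put $a=1/(1+c\lambda)$, $b=(1-a)/c$, $\beta=\eta/\rho$ and $Q=1-a\rho^2$. Let $\mathbf z$ attain $F_{\lambda'}(\mathbf w)$, so that $\mathbf w=\mathbf z+\lambda'\nabla F(\mathbf z)$. Translate the origin so that $\nabla F(\mathbf z)=c\mathbf z$. Add a constant to $F$ so that $G=F-\frac c2\|\cdot\|^2$ vanishes at $\mathbf z$. Then

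$$\nabla G(\mathbf z)=0,\qquad\mathbf z=a\rho^2\mathbf w,\qquad F_{\lambda'}(\mathbf w)=\tfrac c2a\rho^2\|\mathbf w\|^2.$$

The function $G$ is convex and $(1/\beta)$-smooth, because $L-c\le\rho/\eta$. With $\mathbf g=\nabla G(\mathbf w)$, the gradient step leads to $\mathbf w^+=\rho\mathbf w-\eta\mathbf g$. The standard inequality $G(\mathbf z)\ge G(\mathbf w)+\langle\mathbf g,\mathbf z-\mathbf w\rangle+\frac\beta2\|\mathbf g-\nabla G(\mathbf z)\|^2$ [23, Thm. 2.1.5] gives

$$G(\mathbf w)\le Q\langle\mathbf g,\mathbf w\rangle-\tfrac\beta2\|\mathbf g\|^2.$$

By smoothness, for every $\mathbf y$,

$$G(\mathbf z+\mathbf y)\le\frac{\|\mathbf y\|^2}{2\beta},\qquad G(\mathbf w-\beta\mathbf g+\mathbf y)\le Q\langle\mathbf g,\mathbf w\rangle-\beta\|\mathbf g\|^2+\frac{\|\mathbf y\|^2}{2\beta}.$$

Combine these two points with weights $1-\theta$ and $\theta$, where $\theta=a\rho\eta c/Q\in[0,1]$. The resulting point is $\mathbf x=a\rho\mathbf w-\theta\beta\mathbf g+\mathbf y$, and convexity gives

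$$G(\mathbf x)\le a\rho\eta c\langle\mathbf g,\mathbf w\rangle-\theta\beta\|\mathbf g\|^2+\frac{\|\mathbf y\|^2}{2\beta}.$$

Let $\mathbf r=(\theta\beta-a\eta)\mathbf g$ and choose $\mathbf y=\beta\mathbf r/(b+\beta)$, so that $a\mathbf w^+-\mathbf x=b\mathbf r/(b+\beta)$. For $\lambda>0$, we have the identity

$$\frac c2\|\mathbf x\|^2+\frac{\|\mathbf w^+-\mathbf x\|^2}{2\lambda}=\frac{ca}2\|\mathbf w^+\|^2+\frac{\|a\mathbf w^+-\mathbf x\|^2}{2b}.$$

Using $\mathbf x$ as a test point in the definition of $F_\lambda(\mathbf w^+)$, we obtain

$$F_\lambda(\mathbf w^+)\le\frac{ca}2\|\rho\mathbf w-\eta\mathbf g\|^2+a\rho\eta c\langle\mathbf g,\mathbf w\rangle-\theta\beta\|\mathbf g\|^2+\frac{\|\mathbf r\|^2}{2(b+\beta)}.$$

This also holds for $\lambda=0$, where $\mathbf x=\mathbf w^+$. The terms in $\langle\mathbf g,\mathbf w\rangle$ cancel. Substituting

$$\theta\beta=\frac{ca\eta^2}Q,\qquad\theta\beta-a\eta=-\frac{a\eta\rho(1-a\rho)}Q,\qquad b+\beta=\frac{1-a\rho}{c\rho},$$

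and using $Q^2-2Q=a^2\rho^4-1$, we find

$$F_\lambda(\mathbf w^+)-F_{\lambda'}(\mathbf w)\le\frac{ca\eta^2}{2}\Big[1-\frac2Q+\frac{a\rho^3(1-a\rho)}{Q^2}\Big]\|\mathbf g\|^2=-\frac{ca\eta^2(1-a\rho^3)}{2Q^2}\|\mathbf g\|^2\le0.$$

*Step 2: the noise.* Let $\lambda_i=(\rho^{-2i}-1)/c$, so that $F_{\lambda_i}$ is $2\tau_i$-smooth. Under a blind rule, given the past and $K_j$, the set $R_j$ is uniform of size $K_j$. With $i=J-1-j$, smoothness and (10) give

$$\mathbb EF_{\lambda_i}(\mathbf w_{j+1})\le\mathbb EF_{\lambda_{i+1}}(\mathbf w_j)+\eta^2\tau_i\,\mathbb Ev_{K_j}.$$

After summing over $j$, it remains to bound $F_{\lambda_J}(\mathbf w_0)$. Take $a=\rho^{2J}$ and the test point $a\mathbf w_0+(1-a)\mathbf w^\star$. By strong convexity,

$$F_{\lambda_J}(\mathbf w_0)-F^\star\le a\Delta+\Big[\frac{(1-a)^2}{2\lambda_J}-\frac{ca(1-a)}2\Big]\|\mathbf w_0-\mathbf w^\star\|^2=\rho^{2J}\Delta.$$

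This proves Lemma 1(a).

*Step 3: Remark 1.* Now let $\mathbf g=\nabla F(\mathbf w)$, $\mathbf q=\nabla F_\lambda(\mathbf w)$, $A=1+c\lambda$ and $B=1+L\lambda$. We have $\mathbf q=\nabla F(\mathbf w-\lambda\mathbf q)$. Cocoercivity of the gradient of $F-\frac c2\|\cdot\|^2$ gives $\langle\mathbf g-A\mathbf q,\mathbf g-B\mathbf q\rangle\le0$. Since $A\le B$, it follows that $2B\langle\mathbf g,\mathbf q\rangle\ge\|\mathbf g\|^2+AB\|\mathbf q\|^2$.

After a step with variance at most $v+M\|\mathbf g\|^2$, the expectation of $F_\lambda$ is therefore at most

$$F_\lambda(\mathbf w)-\eta\langle\mathbf g,\mathbf q\rangle+\frac{\eta\|\mathbf g\|^2+L\eta^2v}{2B}\le F_\lambda(\mathbf w)-\frac{\eta A}2\|\mathbf q\|^2+\frac{L\eta^2v}{2B}.$$

For $\delta=\eta A/\rho$, strong convexity of $F_\lambda$ gives $F_{\lambda+\delta}(\mathbf w)\ge F_\lambda(\mathbf w)-\frac{\eta A}2\|\mathbf q\|^2$. Since $1+c(\lambda+\delta)=A/\rho$, Step 2 applies with $\rho$ in place of $\rho^2$. ∎

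### B. Proof of Lemma 1(b)

*Step 1: a simplex that fits every subset.* Let $\mathbf u_i=\mathbf e_i-\frac1n\mathbf 1\in\mathbb R^n$. Let $P$ be the convex hull of these vectors, which contains $0$. For a set $R$ of size $k$, put $\mathbf d_R=\frac1k\sum_{i\in R}\mathbf u_i\in P$. For every $i$,

$$\langle\mathbf d_R,\mathbf u_i\rangle=\frac{\mathbb 1\{i\in R\}}k-\frac1n\le\frac1k-\frac1n=\|\mathbf d_R\|^2.\tag{11}$$

Consequently, whenever $\xi\ge\theta\ge0$, the projection of $\xi\mathbf d_R$ onto $\theta P$ is $\theta\mathbf d_R$.

*Step 2: the loss.* Write $\mathbf w=(x,\mathbf y_0,\dots,\mathbf y_{J-1})$, with $x\in\mathbb R$ and $\mathbf y_j\in\mathbb R^n$. Let $a_j=\rho^{2(J-1-j)}$ and $\theta_j=c\eta\alpha\,\omega a_j/(1-\omega a_j)$. Define

$$F(\mathbf w)=\frac c2\|\mathbf w\|^2+\sum_{j=0}^{J-1}H_j(\mathbf y_j),\qquad H_j(\mathbf y)=\max_{\mathbf q\in\theta_jP}\Big\{\langle\mathbf q,\mathbf y\rangle-\frac{\|\mathbf q\|^2}{2(L-c)}\Big\},$$

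with $H_j=0$ if $L=c$. Each $H_j$ is convex, nonnegative and zero at the origin. Its gradient is the projection of $(L-c)\mathbf y$ onto $\theta_jP$. Thus $F$ is $c$-strongly convex and $L$-smooth, with $F^\star=0$. We start at $x_0=\sqrt{2\Delta/c}$ with all $\mathbf y_j=0$.

*Step 3: the local losses.* Let $\delta$ be half the smallest gap between the numbers $\rho^jx_0$, $0\le j\le J$. Put $\chi(r)=(1-r^2/\delta^2)_+^2$ and

$$f_i(\mathbf w)=F(\mathbf w)-\alpha\sum_{j=0}^{J-1}\chi\big(\|(x-\rho^jx_0,\ \mathbf y_j)\|\big)\,\langle\mathbf u_i,\mathbf y_j\rangle.$$

These functions are continuously differentiable, and they average to $F$ because $\sum_i\mathbf u_i=0$. At any point, at most one summand has a nonzero gradient.

At $\mathbf z=r\mathbf e$ with $\|\mathbf e\|=1$, the gradient of $\chi(\|\mathbf z\|)\langle\mathbf u,\mathbf z\rangle$ is $(\chi(r)I+r\chi'(r)\mathbf e\mathbf e^{\mathsf T})\mathbf u$. This matrix has norm at most one, since $\chi\in[0,1]$ and $r\chi'\in[-1,0]$. Hence $\|\nabla f_i-\nabla F\|^2\le\alpha^2\|\mathbf u_i\|^2=\sigma^2/s$ everywhere, and the instance is valid.

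*Step 4: the trajectory.* By induction, iteration $j$ starts with $x=\rho^jx_0$ and $\mathbf y_l=0$ for all $l\ge j$. At such a point, $\nabla f_i-\nabla F$ equals $-\alpha\mathbf u_i$ in block $j$ and zero elsewhere. Thus iteration $j$ sets $\mathbf y_j=\eta\alpha\mathbf d_{R_j}$, and this block then follows noiseless gradient descent for $i=J-1-j$ steps. The coordinate $x$ contributes $\rho^{2J}\Delta$ to the final loss. If $L=c$, the claim follows immediately.

Suppose that $L>c$, and drop the index $j$. Define $\xi_l$, for $0\le l\le i$, by

$$c\xi_l+\theta=\rho^l(c\eta\alpha+\theta)=\frac{\rho^l\,c\eta\alpha}{1-\omega a}.$$

Since $\rho^l\ge a$, we have $c\xi_l+\theta\ge\theta/\omega$, which is equivalent to $(L-c)\xi_l\ge\theta$. By Step 1, $\nabla H(\xi_l\mathbf d_R)=\theta\mathbf d_R$. Moreover, $\xi_0=\eta\alpha$ and $\xi_{l+1}=\rho\xi_l-\eta\theta$. Therefore the block equals $\xi_l\mathbf d_R$ after $l$ steps. Its contribution to the final loss is

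$$\|\mathbf d_R\|^2\Big[\frac c2\xi_i^2+\theta\xi_i-\frac{\theta^2}{2(L-c)}\Big]=\frac{\|\mathbf d_R\|^2}{2c}\Big[(c\xi_i+\theta)^2-\frac{\theta^2}\omega\Big]=\eta^2\alpha^2\|\mathbf d_R\|^2\frac{ca}{2(1-\omega a)}.$$

By (11), this equals $\eta^2\tau_iv_{|R|}$. Summing over the blocks gives (3). ∎

### C. Proof of Theorem 1

*(a)* Run any policy with $J$ iterations on the instance of Lemma 1(b). In iteration $j$, condition on the past, on the private randomness, and on the order in which the workers will respond. This fixes every identity and gradient that the master will see in that iteration. It does not change the law of the arrival times. Under this conditioning, the policy therefore acts as a blind rule of its class. The duration $D$ of the iteration and its number of responses $K$ thus satisfy

$$\mathbb E[\eta^2\tau_{J-1-j}v_K+pD]\ge\varphi_{J-1-j}(p).$$

Sum over $j$ and apply Lemma 1(b). If the runtime is at most $t$, the error is at least $\rho^{2J}\Delta+\sum_i\varphi_i(p)-pt$, for every $p\ge0$. By Lemma 1(a), a policy made of minimizers of (4) meets this bound at its own runtime.

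For a general $t$, consider policies made of prescribed blind rules. By Lemma 1, their runtime and error are affine in the pairs $(\mathbb ED,\mathbb Ev_K)$ of the individual rules. These pairs form a convex set, because rules can be randomized. Always waiting for one worker gives runtime $J\mu_1<t$, so Slater's condition holds. By Lagrange duality, the infimum of the error over these policies is the right side of (5).

*(b)* Randomizing $k$ cannot improve on a minimizing value. Passing from $k$ to $k+1$ changes the objective by

$$\frac{p\gamma_k-\eta^2\alpha^2\tau_i}{k(k+1)}.$$

If $\gamma_k$ is nondecreasing, the smallest minimizer exceeds $k$ exactly when this change is negative. That condition reads $\rho^{-2i}<\omega+c\eta^2\alpha^2/(2p\gamma_k)$. Counting the indices $0\le i<J$ that satisfy it gives (6).

*(c)* The counting process $N(x)$ has intensity $(n-N(x))h(x)$. A jump from $k$ to $k+1$ lowers $v_k$ by $\alpha^2/(k(k+1))$. There are at most $n$ jumps and $\mathbb ED\le\mu_n$, so optional stopping gives, for every blind rule,

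$$\mathbb E[\eta^2\tau_iv_K+pD]=\eta^2\tau_iv_1+p\mu_1+\mathbb E\int_{X_{(1)}}^D\Big[p-\frac{\eta^2\alpha^2\tau_i\,(n-N(x))\,h(x)}{N(x)(N(x)+1)}\Big]dx.\tag{12}$$

On every sample path, the integrand is nondecreasing in $x$ and equals $p$ at $X_{(n)}$. The integral is therefore minimized by stopping when the integrand first becomes nonnegative. This is rule (7). ∎

### D. Proof of Theorem 2 and Corollary 1

*(a)* Use the construction of Section V-B with $B$ blocks and all $H_j=0$. This is a valid instance for every $L\ge c$. Let $\mathbf k$ be the random schedule that the policy realizes on it, and let $J$ be its length. The final loss equals $\Phi^\circ(\mathbf k)$ whenever $J\le B$.

Both $k_j$ and the event $\{j<J\}$ are determined before iteration $j$. Hence $\mathbb ET(\mathbf k)$ equals the expected duration, which is at most $t$. By Markov's inequality, $\Pr(J>B)\le t/(\mu_1B)$. Also, $\Phi^\circ$ never exceeds $C=\Delta+c\eta^2v_1/(2(1-\rho^2))$. The error is thus at least $e^\star(t)-Ct/(\mu_1B)$. Letting $B\to\infty$ proves (a).

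*(b)* Consider $\psi(p)=\min_{\mathbf k}\{\Phi^\circ(\mathbf k)+pT(\mathbf k)\}$ for $p>0$. Only the finitely many schedules with $T(\mathbf k)\le\Delta/p$ can compete with the empty one. Thus $\psi$ is concave and locally piecewise linear, and its slopes are runtimes of minimizers. The slopes vanish for large $p$. They tend to infinity as $p\to0$, because $\Phi^\circ$ is positive and has infimum zero. Hence, for some $p$, a mixture of two minimizers has runtime $t$, and this mixture attains $e^\star(t)$.

It now suffices to truncate any schedule $\mathbf k$ so that its error is at most the stated multiple of $\Phi^\circ(\mathbf k)$. Running the whole schedule gives $\Phi\le\kappa\Phi^\circ$. We may therefore assume that $\kappa>4$, and hence $\rho>3/4$. Put

$$W=\Big\lfloor\frac{\ln2}{-\ln\rho}\Big\rfloor,\qquad r=\rho^{-W}\in(2\rho,2].$$

If $J<W$, return $\mathbf w_0$, whose error is at most $\Delta\le4\Phi^\circ(\mathbf k)$. Otherwise, let $m=J-W$, and terminate at $\mathbf w_{m+l}$ with probability

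$$q_l=\frac{\eta c\,\rho^{-l}}{r-1},\qquad l=1,\dots,W.$$

Let $Z_j=\mathbb E\|\mathbf w_j-\mathbf w^\star\|^2$. A noiseless step $\mathbf w^+=\mathbf w-\eta\nabla F(\mathbf w)$ contracts distances by the factor $\rho$. Therefore $Z_{j+1}\le\rho^2Z_j+\eta^2v_{k_j}$, and so $\frac c2Z_m\le\Phi_m^\circ:=\Phi^\circ(k_0,\dots,k_{m-1})$.

Strong convexity and the descent inequality $F(\mathbf w^+)\le F(\mathbf w)-\frac\eta2\|\nabla F(\mathbf w)\|^2$ give

$$F(\mathbf w^+)-F^\star\le\frac{\rho\|\mathbf w-\mathbf w^\star\|^2-\|\mathbf w^+-\mathbf w^\star\|^2}{2\eta}.$$

The noise adds at most $L\eta^2v_{k_j}/2$ to the expected loss and at most $\eta^2v_{k_j}$ to the expected squared distance. Hence

$$\mathbb EF(\mathbf w_{j+1})-F^\star\le\frac{\rho Z_j-Z_{j+1}}{2\eta}+\frac{\eta(1+\eta L)}2v_{k_j}.$$

Average these inequalities with the weights $q_l$. Since $\rho q_{l+1}=q_l$, the distance terms telescope, and the error is at most

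$$\frac1{r-1}\Big[\Phi_m^\circ+(1+\eta L)\frac{c\eta^2}2\sum_{l=1}^W\rho^{-l}v_{k_{m+l-1}}\Big].$$

On the other hand,

$$r^2\Phi^\circ(\mathbf k)=\Phi_m^\circ+\frac{c\eta^2}2\sum_{l=1}^W\rho^{-2l}v_{k_{m+l-1}}.$$

We have $\rho^{-l}\le\rho\cdot\rho^{-2l}$, and $\rho(1+\eta L)\ge1$ because $\kappa\rho\ge1$. The error is therefore at most $(1+\eta L)\frac{\rho r^2}{r-1}\Phi^\circ(\mathbf k)$. Finally, $r^2/(r-1)$ decreases on $(1,2]$, so

$$\frac{\rho r^2}{r-1}\le\frac{4\rho^3}{2\rho-1}\le4.$$

The last step uses $2\rho-1-\rho^3=(1-\rho)(\rho^2+\rho-1)\ge0$. ∎

*Corollary 1.* The duration of a schedule has variance at most $VT(\mathbf k)$, so the first claim is Chebyshev's inequality.

For the second claim, let $U$ be the expected sum of $\mu_{k_j}$ over the iterations started by the deadline $t-\sqrt{Vt}$. It is finite, by comparison with the renewal process with increments $X_{(1)}$. It also equals the expected total duration of these iterations if the last one is allowed to finish. The overshoot is at most the square root of the sum of their squared durations, so its mean is at most $\sqrt{VU}$. Thus $U-\sqrt{VU}\le t-\sqrt{Vt}$, which forces $U\le t$. The schedule of completed iterations then satisfies $\mathbb ET(\mathbf k)\le t$, and the proof of Theorem 2(a) applies. ∎

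### E. Proofs for the examples

*Example 1.* With $x_i=\rho^i$, we have $\Gamma=\sum_i(x_i-x_{i+1})/\sqrt{1-\omega x_i^2}$. This is an upper Riemann sum for $\int_0^1(1-\omega x^2)^{-1/2}dx$. The integral is at least $1$ and tends to $\pi/2$ as $\kappa\to\infty$.

For the upper bound on $\Gamma$, write $\arcsin x_i=u+d$ and $\arcsin x_{i+1}=u-d$. Since $\omega\le\rho$,

$$1-\omega x_i^2\ge1-x_ix_{i+1}=\cos^2u+\sin^2d,\qquad x_i-x_{i+1}=2\cos u\sin d.$$

The $i$th term is thus at most $2d=\arcsin x_i-\arcsin x_{i+1}$, and summing gives $\Gamma\le\pi/2$.

Let $S=\sum_{i\ge0}\sqrt{\tau_i}=\Gamma/(\eta\sqrt{2c})$, so that $Y=\eta^2\alpha^2S^2/(nt)$. From $\mu_k=\sum_{l=n-k+1}^n1/l$, we get $k/n\le\mu_k\le k/(n-k+1)$. Given $m>0$, the smallest $k$ with $k\ge m(n-k)$ satisfies

$$v_k\le\frac{\alpha^2}{nm},\qquad\mu_k\le\frac{n+1}n\cdot\frac{k-1}{n-k+1}+\frac1n\le\frac{(n+1)m+1}n.$$

Use this $k$ in iteration $J-1-i$, with $m=\frac{nt-J}{n+1}\sqrt{\tau_i}/S$. The runtime is at most $t$, and (3) gives the upper bound in (8).

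For the lower bound, take $p=Y/t$. The arithmetic-geometric mean inequality gives

$$\varphi_i(p)\ge\frac{2Y\sqrt{\tau_i}}S-\frac{\eta^2\alpha^2\tau_i}n.$$

Since $\tau_{i+J}\le\rho^{2J}\tau_i$, we have $\sum_{i<J}\sqrt{\tau_i}\ge(1-\rho^J)S$. Also, $\sum_i\tau_i\le S\sqrt{L/2}\le\eta\sqrt{cL}\,S^2$. Then (5) yields

$$\mathcal E_J(t)\ge\rho^{2J}\Delta-2Y\rho^J+Y-Y\eta\sqrt{cL}\,t.$$

The first two terms sum to at least $-Y^2/\Delta$, which proves (8).

Finally, $T(\mathbf k)\le t$ implies $\sum_jk_j\le nt$. By the Cauchy-Schwarz inequality, (2) is at least $x^2\Delta+(1-x)^2Y_0$ with $x=\rho^{J/2}$. Minimizing over $x$ gives (9). ∎

*Example 2.* All workers draw the large mean with probability $2^{-n}$, so $\mu_1\le1+1/n$. The blind rule $D=\max\{X_{(1)},\min\{1,X_{(n)}\}\}$ therefore has $\mathbb ED\le3$. It collects $K\ge(N(1)+1)/2$ responses, where $N(1)$ is binomial with success probability at least $0.3$. Hence $\mathbb E[1/K]\le2/(0.3(n+1))$. Since $\rho^{2J}\le1/n$ and $\sum_i\tau_i<\infty$, Lemma 1(a) gives $\mathcal E_J(3J)=O(1/n)$.

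With probability $\binom n22^{-n}$, exactly two workers draw the small mean. On this event, $X_{(3)}$ has conditional mean at least $2^n/(n-2)$. Thus $\mu_3\ge n/2$. A random schedule with $\mathbb ET(\mathbf k)\le t$ then contains an entry larger than $2$ with probability at most $2t/n$, which tends to zero. Every other schedule has $\Phi^\circ\ge\min\{\Delta,\ c\eta^2v_2/2\}$. Since $v_2\to\sigma^2/(2s)$, we conclude that $e^\star(t)=\Omega(1)$. ∎
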